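# Error-Free Winner-Take-All Grid Codes and the Integer 3

Claude

*Autonomous unpublished manuscript*

**A count of neurons suggests that grid cells should represent position in base $e$. We ask whether such a fractional base can be read without error. For a winner-take-all readout of compact firing fields that must succeed in the worst case, we prove the following. (i) On a line, $N$ cells arranged in modules that each cover every point at least $d$ times reach resolution at most $3^{N/(3d)}$, whatever their periods, phases and widths, and this is attained. (ii) In the plane, with disjoint circular fields on triangular lattices and uncontrolled phases, resolution $R$ takes $(6\sqrt3/\pi)\,d\log_3R+O(d)$ cells at the optimum. (iii) Other planar lattices do no better, except possibly when period divided by field width lies between $\sqrt3$ and $2.05$, a case we leave open. (iv) With uncontrolled phases and large $R$, near-optimal systems put almost all cells in modules where this quotient is near $3$ on the line and near $\sqrt3$ on triangular grids. (v) Economy does not fix the ratio between adjacent scales: on the line ($n=1$) and on triangular grids ($n=2$), every limiting ratio in $(1,3^{1/n}]$ occurs in an asymptotically optimal system.**

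## Introduction

Can a brain count in base $e$? Grid cells fire on lattices of locations [1] and are grouped into modules with distinct periods [2]. Wei, Prentice and Balasubramanian [3] treated each module as one digit of the animal's position. In their winner-take-all model, a module with period $\lambda$ and field width $l$ costs a number of cells proportional to $(\lambda/l)^n$ in $n$ dimensions, and multiplies the resolution by $(\lambda/l)^n$. The cheapest digit then has $e$ values. Both $\lambda/l$ and the ratio of adjacent periods should equal $e^{1/n}$.

A digit with $e$ values needs overlapping fields, so one position can produce several different winners. The nesting rule of [3] does not remove the resulting ambiguity, because a field as wide as the next period can meet two fields of a single finer cell. Repairing the rule is expensive. A decoder that uses all modules together, with well-chosen periods, might avoid that expense. This raises the question we study: how few cells can guarantee a given resolution when the periods and the decoder are unrestricted?

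We answer it on the line and for triangular grids in the plane. Base $e$ is unattainable, and the optimum is base $3$. The lower bounds treat a module as a channel in Shannon's zero-error theory [4] and use Lovász's method [5]. The main work is to find functions that make this method sharp for circular fields. The matching systems are read from the finest scale upward, and they include codes with many different scale ratios.

## Results

### Error-free coding in one dimension

A module of period $\lambda$ is a finite set of cells, each firing on a set $[a,b)+\lambda\mathbb Z$ with $0<b-a\le\lambda$. Phases and widths may differ between cells. We require every point to lie in the fields of at least $d\ge1$ cells of each module.

The decoder receives one winning cell from each module. As in [3], it learns only that the animal is in a field of that cell. Any cell whose fields contain the animal may win.

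A module *separates* two positions if none of its cells fires at both. Positions separated by no module are *confusable*: they can produce the same list of winners. A system has resolution $R=L/\delta$ on the track $[0,L)$ if confusable positions on the track always differ by less than $\delta$. We do not assume that $L$ is one of the periods.

**Theorem 1.** *Every such system with $N$ cells satisfies*
$$N\ge 3d\log_3R .$$
*Equality is attained whenever $R$ is a power of $3$.*

For $d=1$ this is the classical fact that positive integers with sum $N$ have product at most $3^{N/3}$. For larger $d$, a module with $N_i$ cells has effective base $q=N_i/d$, which can be arbitrarily close to $e$. Counting alone then gives only $N\ge e\,d\ln R$, the optimum of [3].

The obstruction is that a module with $2\le q<3$ contributes a factor of at most
$$\frac{6+q}{6-q}<3^{q/3}$$
to the bound on resolution, however it is combined with other modules (Supplementary Secs. 1 and 2). At $q=e$ this factor is less than $2.66$. Thus $m$ modules of base $e$ fall short of resolution $e^m$ by a factor exponential in $m$.

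### Error-free coding in two dimensions

Grid phases appear to be scattered at random [1], so we now ask for a guarantee that holds whichever phases occur. We call this the *phase-free model*, and define it for $n=1,2$.

A module consists of a lattice $\Lambda\subset\mathbb R^n$ with shortest distance $\lambda$, and a field diameter $l\le\lambda$. A cell fires on the open balls of diameter $l$ centered on some translate of $\Lambda$. Since any translate may occur, the module is said to separate $x$ and $y$ exactly when
$$\operatorname{dist}(x-y,\Lambda)\ge l. \tag{1}$$

Following [3], the module is charged $dq$ cells, where $q$ is the volume of a unit cell divided by that of a field. Thus $d$ is the mean coverage, and $N=d\sum_iq_i$. The arena is an open ball of diameter $L$. The resolution is $R=(L/\delta)^n$ if confusable positions in the arena always differ by less than $\delta$.

Put $\kappa_1=1$ and $\kappa_2=\kappa=2\sqrt3/\pi\approx1.103$. On the line and on triangular lattices, $q=\kappa_n(\lambda/l)^n$. The inequality of Theorem 1 also holds in the phase-free model on the line.

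**Theorem 2.** *In the planar phase-free model, suppose that each module is triangular, or has $\lambda/l\le\sqrt3$, or has $\lambda/l\ge2.05$. Then, for all periods and orientations,*
$$N\ge3\kappa\,d\log_3(R/\kappa).$$
*With no restriction on the modules, the inequality holds with $3\kappa d$ replaced by $0.918\cdot3\kappa d$.*

A triangular module with $\lambda/l<\sqrt3$ separates no pair of positions, because every point is within $\lambda/\sqrt3$ of the lattice. This includes the value $\sqrt e\approx1.65$ proposed in [3].

The substance of the theorem lies just above this threshold. A comparison of areas would allow a module to contribute $3.31$ at $\lambda/l=\sqrt3$ and $4.41$ at $\lambda/l=2$. We lower these bounds to $3$ and $4$ by adding three triangular waves that cancel wherever (1) holds (Supplementary Sec. 3). Both values are exact, since these modules pairwise separate three and four positions respectively.

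### Systems that reach the bound

Identify the plane with $\mathbb C$, and set
$$(\mathcal O,\beta)=(\mathbb Z,\ 3)\ \text{ for }n=1,\qquad(\mathcal O,\beta)=\big(\mathbb Z[e^{i\pi/3}],\ \sqrt3\,e^{i\pi/6}\big)\ \text{ for }n=2 .$$
For $n=2$, the set $z\mathcal O$ is a triangular lattice with period $|z|$ and orientation $\arg z$.

**Theorem 3.** *Let $\zeta=\beta$, or let $\zeta$ be any number with $1<|\zeta|<3^{1/n}$, real if $n=1$ and complex if $n=2$. There are modules with lattices $z_j\mathcal O$, $j\ge0$, where $z_j/\zeta^j\to1$, with the following property. For every $m\ge0$, modules $0,\dots,m$ achieve*
$$R\ge3^m\qquad\text{with}\qquad N\le3\kappa_nd\,m+Cd$$
*in the phase-free model. The constant $C$ depends only on $n$ and $\zeta$. If $\zeta=\beta$, one can take $z_j=\beta^j$.*

One sharply tuned module first locates the animal modulo a fine lattice. Each later module then selects one of three cosets (Supplementary Sec. 5). In the simplest planar example, each grid is $\sqrt3$ times as large as the previous one and is turned by $30^\circ$.

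**Corollary 4.** *In the phase-free model, on the line or with triangular grids, the infimum of $N$ at resolution at least $R\ge1$ is*
$$3\kappa_nd\log_3R+O(d).$$
*Suppose a sequence of such systems has $R\to\infty$ and $N/(3\kappa_nd\log_3R)\to1$. Then, for each $\varepsilon>0$, the fraction of cells in modules with $|\lambda/l-3^{1/n}|\ge\varepsilon$ tends to zero.*

For comparison, consider a nested code with scale ratio $r$ and a common value of $\lambda/l$, read from coarse to fine. To ensure that a field of width $l_i$ meets at most one field of each cell at the next scale, it needs $\lambda_{i+1}\ge l_i+l_{i+1}$, that is, $\lambda/l\ge r+1$. Its leading cost is therefore $\kappa_n(r+1)^n/(n\ln r)$ in units of $d\ln R$. Minimizing over $r$ gives the middle row of this table.

| Cells in units of $d\ln R$, as $R\to\infty$ | Line | Triangular grids |
|---|---|---|
| Count of [3], unattainable without error | 2.718 | 2.997 |
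| Repaired nested code | 3.59 | 7.14 |
| Error-free optimum | 2.731 | 3.011 |

The count of [3] is thus within half a percent of the optimum, although the architecture behind it, once repaired, is far from optimal.

### Comparison to experiment

The values of $\lambda/l$ extracted in [3] from mouse recordings [6] are $1.63\pm0.035$ and $1.66\pm0.03$. They lie 4–6% below $\sqrt3$. Measured widths depend on a firing threshold and need not equal the region in which a cell can win. Taken literally, however, they exclude a worst-case guarantee in the phase-free model.

The measured mean scale ratios, $1.64$ [7] and $1.42$ [2], both lie in the range allowed by Theorem 3. That range is wide, so these ratios are a weak test of error-free economy. The sharp prediction concerns field width. It is asymptotic, and the $O(d)$ term may matter in an animal with about ten modules.

## Discussion

In [3], one number serves as both the scale ratio and the quotient $\lambda/l$. Under error-free decoding these roles come apart: the quotient is forced and the scale ratio is free. When $|\zeta|<3^{1/n}$, the range in Theorem 3 greatly exceeds the largest period, as in the residue codes of Fiete, Burak and Brookings [8]. Hierarchical and residue-like systems therefore attain the same optimum.

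The closest worst-case analysis we know is that of Vágó and Ujfalussy [9], who use Diophantine approximation to study the range of a fixed number of modules. Nested codes are analyzed in [10, 11], and [12] reviews the field. We know of no earlier sharp cell count for error-free decoding with unrestricted periods. Kang and Balasubramanian [13] obtained the ratio $\sqrt3$ with a $30^\circ$ rotation from coupled attractor networks. Theorems 2 and 3 give that geometry a coding-theoretic justification.

The tools have the following sources. Lemma 1 is Lovász's bound [5] in Fourier form. Optimizing it is a Turán problem on a torus [14]. For the finite circular graphs that arise on the line, Bachoc, Pêcher and Thiéry [15] computed the best possible Lovász bound, and [16] gives lattice codes. Our Lemma 2 is a weaker, elementary estimate suited to comparison with the cell count. Convolving Laplace eigenfunctions of a ball, as in Sec. 3.2, follows Yudin [17]. Reading digits from the fine end is familiar from Kitaev's phase estimation [18].

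We have not proved that the triangular lattice is optimal among all planar lattices. Non-triangular modules with $\sqrt3<\lambda/l<2.05$ remain open, although Theorem 2 limits any asymptotic saving to 8.2%. Our optimal systems also need precisely tuned periods. Finally, the lower bounds do not apply to decoders that use graded firing rates or accept occasional large errors, such as the Bayesian decoder of [3].

---

# Supplementary materials

## 1. A bound that multiplies over modules

A *certificate* on a torus is a continuous real function $f$ with nonnegative Fourier coefficients and positive mean $\bar f$. Its Fourier series then converges absolutely. Its *value* is $f(0)/\bar f$.

A module *has bound $V$* if there are a map $\Phi$ from positions to a torus and a certificate $f$ of value at most $V$ such that
$$f(\Phi(x)-\Phi(y))=0\quad\text{whenever the module separates }x\text{ and }y .$$

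**Lemma 1.** *If the modules have bounds $V_1,\dots,V_m$, then any finite set $S$ in which no two positions are confusable satisfies $|S|\le\prod_iV_i$.*

*Proof.* On the product torus put $F(t_1,\dots,t_m)=\prod_if_i(t_i)$ and $\Phi=(\Phi_1,\dots,\Phi_m)$. The Fourier coefficients of $F$ are nonnegative, and $F(\Phi(x)-\Phi(y))=0$ for distinct $x,y\in S$. Expanding in characters $\chi$ gives
$$|S|\,F(0)=\sum_{x,y\in S}F(\Phi(x)-\Phi(y))=\sum_\chi\widehat F(\chi)\Big|\sum_{x\in S}\chi(\Phi(x))\Big|^2\ge\bar F\,|S|^2 .$$
Finally, $F(0)/\bar F\le\prod_iV_i$. ∎

The basic example is the autocorrelation $A_E(t)=|E\cap(E+t)|$ of a set $E$ of positive measure, where the torus has total measure one. Its Fourier coefficients are $|\widehat{1_E}|^2$. It vanishes outside $E-E$ and has value $1/|E|$. Taking $E$ to be a field shows that every phase-free module has bound $q$. We call this the *volume bound*.

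## 2. The line

### 2.1 A certificate on the circle

Write $\|t\|$ for the distance from $t$ to the nearest integer, and define
$$V(q)=\begin{cases}1,&0<q<2,\\ (6+q)/(6-q),&2\le q<3,\\ q,&q\ge3.\end{cases}$$

**Lemma 2.** *There is a certificate on $\mathbb R/\mathbb Z$ of value $V(q)$ that vanishes wherever $\|t\|\ge1/q$. Moreover $V(q)\le3^{q/3}$, with equality only at $q=3$.*

*Proof.* For $q<2$ use the constant $1$. For $q\ge3$ use the autocorrelation of an arc of length $1/q$. The inequality in this case holds because $(\ln q)/q$ strictly decreases for $q>e$.

For $2\le q<3$, put $\eta=1/q$, $F=[0,\eta)$ and $E=[0,3\eta-1)$. Three copies of $F$ laid end to end cover the circle once and $E$ a second time:
$$1_F(t)+1_F(t-\eta)+1_F(t-2\eta)=1+1_E(t).$$
Hence $|\widehat{1_E}(p)|\le3|\widehat{1_F}(p)|$ for every integer $p\ne0$. The function
$$f=A_F-\tfrac19A_E$$
therefore has nonnegative coefficients at all $p\ne0$. It vanishes for $\|t\|\ge\eta$, because $3\eta-1\le\eta$. Also
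$$f(0)=\eta-\frac{3\eta-1}{9}=\frac{6\eta+1}{9},\qquad\bar f=\eta^2-\frac{(3\eta-1)^2}{9}=\frac{6\eta-1}{9}>0 .$$
So its value is $(6+q)/(6-q)$.

The logarithm of this expression is strictly convex on $[0,3]$. It equals $0$ at $q=0$ and $\ln3$ at $q=3$, so it is less than $(q/3)\ln3$ in between. ∎

### 2.2 Proof of Theorem 1

Consider a module with $N_i$ cells and period $\lambda$. Choose an integer-valued function $c$ such that, for $x<y$, the difference $c(y)-c(x)$ counts the left endpoints of fields in $(x,y]$, with multiplicity. Then $c(x+\lambda)=c(x)+N_i$, so $\Phi(x)=c(x)/N_i \bmod 1$ is $\lambda$-periodic.

Suppose the module separates $x$ and $y$. After shifting $y$ by a multiple of $\lambda$, we may assume $x<y<x+\lambda$. At least $d$ fields contain $y$. None of them contains $x$, so all start in $(x,y]$. Likewise, at least $d$ fields contain $x+\lambda$, and all of these start in $(y,x+\lambda]$. Therefore
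$$d\le c(y)-c(x)\le N_i-d,$$
which gives $\|\Phi(x)-\Phi(y)\|\ge d/N_i$. By Lemma 2 the module has bound $3^{N_i/(3d)}$.

The track contains $\lceil R\rceil$ of the points $0,\delta,2\delta,\dots$, and no two are confusable. Lemma 1 gives $R\le3^{N/(3d)}$.

For equality, take periods $3,9,\dots,3^m$. Starting at $0$, divide each period into three equal fields, and assign $d$ cells to each field. The winners give the ternary digits of $\lfloor x\rfloor$. Thus $L=3^m$, $\delta=1$ and $N=3dm$. ∎

In the phase-free model on the line, use $\Phi(x)=x/\lambda \bmod 1$. By (1) the module has bound $V(\lambda/l)$. An open interval of length $L$ also contains $\lceil R\rceil$ points spaced by $\delta$, so the same inequality follows.

## 3. Triangular modules

For any planar module define
$$k=\frac q\kappa=\frac{2\det\Lambda}{\sqrt3\,l^2}.$$
The triangular lattice is the unique densest planar lattice packing. Hence $k\ge(\lambda/l)^2$, with equality exactly for triangular lattices.

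**Lemma 3.** *A triangular module has bound*
$$W(k)=\begin{cases}1,&k<3,\\ k,&3\le k\le4,\\ 1.07\,k,&4<k<4.2,\\ \kappa k,&k\ge4.2.\end{cases}$$
*Moreover $W(k)\le3^{k/3}$, with equality only at $k=3$.*

*Proof.* The function $3^{k/3}/k$ strictly increases for $k\ge3$. It equals $1$ at $k=3$, exceeds $1.08$ at $k=4$, and exceeds $1.108>\kappa$ at $k=4.2$. This proves the last assertion.

Let $\Phi$ be reduction modulo $\Lambda$. If $k<3$, the covering radius $\lambda/\sqrt3$ is less than $l$, so no displacement satisfies (1) and the constant certificate suffices. If $k\ge4.2$, use the volume bound. The other two ranges are treated next.

### 3.1 Three triangular waves: $3\le k\le4$

Define $s\in[0,1/6]$ by
$$\frac1k=\frac14+3s^2, \tag{2}$$
and put
$$\psi(y)=\frac13-\frac{\|y-s\|+2\|y\|+\|y+s\|}{4}=\frac1{12}+\sum_{p\text{ odd}}\frac{\cos^2(\pi ps)}{\pi^2p^2}\,e^{2\pi ipy}.$$
The sum runs over odd integers of both signs. The function $\psi$ is even and has nonnegative Fourier coefficients. It satisfies $\psi(0)=1/3-s/2$ and
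$$\psi(y)=\tfrac13-y\qquad\text{for }s\le y\le\tfrac12-s. \tag{3}$$

Let $v_1,v_2$ generate $\Lambda$, with lengths $\lambda$ and angle $60^\circ$. For $t=y_1v_1+y_2v_2$, set $y_3=1-y_1-y_2$ and
$$f(t)=\psi(y_1)+\psi(y_2)+\psi(y_3).$$
This is an even certificate on $\mathbb R^2/\Lambda$. Its mean is $1/4$, so its value is $4-6s$.

We claim that $f(t)=0$ whenever $\operatorname{dist}(t,\Lambda)\ge l$. By periodicity and evenness, we may take $t$ in the triangle with vertices $v_1,v_2,0$. The $y_j$ are then its barycentric coordinates.

The distance from $t$ to the side $y_j=0$ is $\sqrt3\lambda y_j/2$. The foot of the perpendicular is within $\lambda/2$ of a lattice point. Hence
$$l^2\le\tfrac14\lambda^2+\tfrac34\lambda^2y_j^2,$$
and (2) gives $y_j\ge2s$ for each $j$.

Next put $Y=y_1+y_2$. From $(y_1-2s)(y_2-2s)\ge0$ we get $y_1y_2\ge2sY-4s^2$. Therefore
$$\frac14+3s^2\le\frac{|t|^2}{\lambda^2}=Y^2-y_1y_2\le(Y-s)^2+3s^2 .$$
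Since $Y\ge s$, this gives $Y\ge1/2+s$, that is, $y_3\le1/2-s$. By the symmetry of the triangle, the same bound holds for $y_1$ and $y_2$.

Thus (3) applies to all three coordinates, and $f(t)=1-(y_1+y_2+y_3)=0$.

It remains to bound the value. Since $k(4-k)\le3$ in this range,
$$36s^2=\frac{3(4-k)}k\ge(4-k)^2 .$$
Hence $4-6s\le k$.

### 3.2 A gap in the dual lattice: $4<k<4.2$

Let $B$ be the disc of diameter $l$ centered at $0$, with Euclidean area $|B|$. Let $\omega=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$, and put
$$\varphi(x)=\frac{J_0(2\omega|x|/l)}{J_0(\omega)},\qquad\mu=\frac{4\omega^2}{l^2}.$$
Then $-\Delta\varphi=\mu\varphi$. On $\partial B$ we have $\varphi=1$ and $\nabla\varphi=0$. The standard integrals
$$\int_0^1J_0(\omega r)\,r\,dr=\frac{J_1(\omega)}\omega,\qquad\int_0^1J_0(\omega r)^2\,r\,dr=\frac{J_0(\omega)^2+J_1(\omega)^2}2$$
give $\int_B\varphi=0$ and $\int_B\varphi^2=|B|$.

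The function $g=(1-\varphi)1_B$ and its gradient vanish on $\partial B$. Its distributional Laplacian is therefore $\mu\varphi1_B$. For real $a$ define
$$g_a=g+\frac a\mu\Delta g=\big(1+(a-1)\varphi\big)1_B .$$

A vector $\xi$ of the dual lattice has $|\xi|^2=4\nu/(3\lambda^2)$, where $\nu=p^2+pp'+p'^2$ for integers $p,p'$. The values of this form begin $0,1,3,4,7$, so none lies strictly between $4$ and $7$. At such a vector,
$$\widehat{g_a}(\xi)=\Big(1-\frac{4\pi^2a|\xi|^2}\mu\Big)\widehat g(\xi)=\Big(1-\frac{a\nu}z\Big)\widehat g(\xi),\qquad z=\frac{3\omega^2}{4\pi^2}\,k .$$

Choose $a=z/4$ and $a'=z/7$, and let $f$ be the sum of all $\Lambda$-translates of $g_a*g_{a'}$. This function is continuous and vanishes wherever $\operatorname{dist}(t,\Lambda)\ge l$. Since $\widehat g$ is real, its Fourier coefficients satisfy
$$\frac{(1-\nu/4)(1-\nu/7)\,\widehat g(\xi)^2}{\det\Lambda}\ge0 .$$
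Its mean is $|B|^2/\det\Lambda$. Only one translate contributes at the origin, so
$$f(0)=\int g_ag_{a'}=|B|\,\big(1-(a-1)(1-a')\big).$$

Now $1.115<3\omega^2/(4\pi^2)<1.116$. For $4<k<4.2$ this gives $a>1.115$ and $a'<0.67$. The value of $f$ is therefore at most
$$\kappa k\,(1-0.115\times0.33)<1.07\,k .$$
This completes the proof of Lemma 3. ∎

## 4. Other lattices and the proof of Theorem 2

We first show that each module allowed in Theorem 2 has bound $3^{k/3}$. For triangular modules this is Lemma 3. If $\lambda/l\ge2.05$, then $k>4.2$, and the volume bound $\kappa k$ suffices.

Suppose instead that $1\le\lambda/l\le\sqrt3$, and rescale so that $l=1$. The lattice consists of rows parallel to a shortest vector, spaced by $h=\det\Lambda/\lambda$. Put $w=\sqrt{1-\lambda^2/4}$. Any point at distance less than $w$ from a row is at distance less than $1$ from $\Lambda$.

Let $\Phi(x)$ be the component of $x$ perpendicular to the rows, divided by $h$ and reduced modulo $1$. Separated positions then satisfy $\|\Phi(x)-\Phi(y)\|\ge w/h$. Since $1\le\lambda^2\le3$, we have $4\lambda^2w^2=\lambda^2(4-\lambda^2)\ge3$. Hence
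$$\frac hw=\frac{\det\Lambda}{\lambda w}\le\frac{2\det\Lambda}{\sqrt3}=k .$$
Lemma 2 gives the bound $V(h/w)\le3^{k/3}$.

Now average over translates of a triangular lattice of spacing $\delta$. Some translate has at least
$$\frac{\pi L^2/4}{\sqrt3\,\delta^2/2}=\frac R\kappa$$
points in the arena, and no two of them are confusable. Lemma 1 gives
$$R/\kappa\le3^{\sum_ik_i/3}=3^{N/(3\kappa d)},$$
which is the first assertion.

Any remaining module has $k>3$. The function $\ln(\kappa k)/k$ decreases for $k\ge3$, so its volume bound is at most $(3\kappa)^{k/3}$. Thus every planar module has bound $(3\kappa)^{k/3}$. The second assertion follows from $\ln3/\ln(3\kappa)>0.918$, and is trivial if $R<\kappa$. ∎

## 5. Proof of Theorem 3

Put $b=|\beta|=3^{1/n}$. The ring $\mathcal O$ has unique factorization, its nonzero elements have modulus at least $1$, and $\beta$ is a prime with three residue classes.

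**The modules.** Choose $u_j\in\mathcal O$, not divisible by $\beta$, with $|u_j-(\beta/\zeta)^j|\le2$. This is possible because $u$ and $u+1$ are never both divisible by $\beta$. Take $u_0=1$, and take every $u_j=1$ if $\zeta=\beta$. Define
$$z_j=\beta^j/u_j .$$
Then $z_j/\zeta^j\to1$, so $\sum_j1/|z_j|<\infty$. Fix $\delta=\min_j|z_j|/(2b)$, which is positive and less than $1/2$.

Module $0$ has lattice $\mathcal O$ and field diameter $\delta$. For $j\ge1$, module $j$ has lattice $\Lambda_j=z_j\mathcal O$ and field diameter $l_j=|z_j|/b-\delta$. Take $L=b^m-\delta$.

**Resolution.** Let $x,y$ be confusable positions in the arena. Module $0$ gives a point $p\in\mathcal O$ with $|x-y-p|<\delta$. We show by induction that $\beta^j$ divides $p$ for every $j\le m$.

Suppose that $\beta^{j-1}$ divides $p$. Since $\beta^{j-1}=\beta^{-1}z_ju_j$, the point $p$ lies in $\beta^{-1}\Lambda_j$. This lattice contains $\Lambda_j$ and has shortest distance $|z_j|/b$. Module $j$ does not separate $x$ and $y$, so
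$$\operatorname{dist}(p,\Lambda_j)<l_j+\delta=|z_j|/b .$$
Hence $p\in\Lambda_j$, which means that $\beta^j$ divides $u_jp$. Since $\beta$ does not divide $u_j$, it follows that $\beta^j$ divides $p$.

Thus $\beta^m$ divides $p$. But $|p|<L+\delta=b^m$, so $p=0$ and $|x-y|<\delta$. Since $\delta<1/2$,
$$R=(b^m/\delta-1)^n\ge b^{mn}=3^m .$$

**Cost.** The number of cells is
$$N=\kappa_nd\Big(\delta^{-n}+3\sum_{j=1}^m\big(1-b\delta/|z_j|\big)^{-n}\Big).$$
The numbers $b\delta/|z_j|$ are at most $1/2$ and are summable. Hence $N\le3\kappa_nd\,m+Cd$, with $C$ independent of $m$ and $d$. ∎

## 6. Proof of Corollary 4

The formula for the infimum follows from Secs. 2 and 4, together with Theorem 3 for $\zeta=\beta$ and $m=\lceil\log_3R\rceil$.

For the second statement, put $k=(\lambda/l)^n$. Let $U=V$ if $n=1$, and $U=W$ if $n=2$. By the formulas and strict inequalities in Lemmas 2 and 3, the quotient $3\log_3U(k)/k$ is at most $1$, and is bounded away from $1$ outside any neighborhood of $k=3$.

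Given $\varepsilon>0$, there is therefore $\gamma>0$ such that this quotient is at most $1-\gamma$ whenever $|\lambda/l-3^{1/n}|\ge\varepsilon$. Let $\theta$ be the fraction of cells in such modules. Lemma 1 gives
$$3\kappa_nd\,\log_3(R/\kappa_n)\le(1-\gamma\theta)\,N .$$
If $R\to\infty$ and $N/(3\kappa_nd\log_3R)\to1$, this forces $\theta\to0$. ∎
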